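# Transformers versus Label Switching in Multi-class Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained Transformers can cluster a Gaussian mixture in one forward pass. The guarantee of He et al. (2025) assumes that the input carries a context matrix of ordered initial centroids, while their experiments drop this matrix. We determine what dropping it costs. Without the context, the network is permutation equivariant and must decide by itself which cluster receives which label. For $k$ Gaussian centroids in $\mathbb R^d$ and small noise, the least Lipschitz constant at which such a Transformer can have a small expected loss $\varepsilon$ is, up to universal constants,
$$\frac{k^{1/d}\sqrt{d_*}\,\min\{d_*,\log(1/\varepsilon)\}}{\varepsilon},\qquad d_*=\min\{d,\lceil\log k\rceil\}.$$
In high dimension and for $\varepsilon\le 1/k$, this is $(\log k)^{3/2}/\varepsilon$. With the context, a Lipschitz constant of order $d^{-1/2}$ already allows exponentially small loss. The lower bound holds for every equivariant architecture, and a three-layer Transformer attains it. The proof also gives a tight lower bound for history-independent storage allocation.

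## 1. Introduction

Transformers are increasingly used as pre-trained solvers for unsupervised problems. He et al. (2025) give a construction that imitates Lloyd's algorithm, and use it to derive the minimax clustering rate $\exp(-(1+o(1))\Delta^2/8\sigma^2)$, where $\Delta$ is the separation and $\sigma$ is the noise level. Their input consists of the samples and a context matrix $\boldsymbol P$ that encodes an initialization. Their simulations use the samples alone, and they conclude that $\boldsymbol P$ is removable in practice.

The matrix $\boldsymbol P$ does two jobs. It provides a warm start, and it puts the clusters in an order. The second job looks irrelevant, since the loss is minimized over relabelings. However, the network still has to output one particular labeling, and it has to do so continuously in the data. We ask: *how much loss comes from choosing the labels, when finding the clusters is easy?*

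The answer rests on two observations.

1. A network without context assigns $k$ clusters to $k$ labels using only the unordered set of clusters. It is therefore a history-independent hash table at full load. We show that replacing one entry of such a table moves $\Omega(\log k)$ other entries on average.
2. The label of one cluster is a symmetric function of the other clusters. By an inequality of Kahn–Kalai–Linial type, symmetric functions have large Gaussian boundaries. This multiplies the cost by $\sqrt{\log k}$.

**Contributions.**

1. We prove a lower bound on the expected loss of every Lipschitz equivariant clustering rule. It does not depend on depth, width, or the amount of pre-training.
2. We construct a Transformer that matches the bound up to a universal constant, for all $k$, all $d$ and all Lipschitz constants, when the noise is small.
3. We find the optimal robustness of a labeling convention for $k$ random points. In high dimension, the best convention replaces the factor $k$ paid by sorting with $(\log k)^{3/2}$.

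### 1.1 Related Works

**Transformers for clustering.** Park et al. (2026) implement Lloyd's iteration with leaner Transformers. Among prior-fitted networks, Bhaskaran and Viering (2025) order the clusters by their distance to the origin. Zhao et al. (2026) point out that this convention is unstable and train with a relabeling-invariant loss. Our lower bound covers every convention, including one that is learned implicitly.

**Discontinuity of set prediction.** Zhang et al. (2020) and Hayes et al. (2023) show that assigning unordered objects to ordered outputs forces discontinuities, which is known as the responsibility problem. Dym et al. (2024) prove related impossibility results for canonicalization. These are the closest results that we know. They show that bad inputs exist, whereas we determine the order of the expected loss.

**History-independent allocation.** Berger et al. (2022) store keys at load $1-\gamma$ with $O(1+\log(1/\gamma))$ expected moves per update. The best lower bound that we know is the nearly matching $\tilde\Omega(\log(1/\gamma))$ of Kuszmaul (2023). Lemma 3.4 gives $\Omega(\log(1/\gamma))$. Its summation over dyadic scales is in the spirit of Pătraşcu and Demaine (2006).

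**Borrowed tools.** Lemma A.1 is a form of the geometric influence inequality of Keller et al. (2012), with the proof of Cordero-Erausquin and Ledoux (2012). Our construction uses ball carving (Charikar et al., 1998), hashing with priorities (Naor and Teague, 2001), and the sum decomposition of equivariant polynomials (Segol and Lipman, 2020).

**Notations.** We write $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. The norm $\|\cdot\|$ is Euclidean. For a matrix with columns $X_i$, we put $\|X\|_{2,\infty}=\max_i\|X_i\|$. We write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

**Organizations.** Section 2 sets up the problem. Section 3 states the results and the proof ideas. Section 4 discusses limitations. Complete proofs are in the appendix.

## 2. Connecting Transformers with Labeling Conventions

### 2.1 The Transformer Architecture

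A layer consists of an attention map followed by a fully connected (FC) map,
$$H\mapsto H+\sum_m V_mH\operatorname{SoftMax}\big((Q_mH)^\top K_mH\big),\qquad H\mapsto H+W_2\operatorname{ReLU}(W_1H).$$

**Definition 2.1 (Plain Transformer).** A plain Transformer pads $X\in\mathbb R^{d\times N}$ with one row of ones and some rows of zeros. It then applies finitely many layers and multiplies on the left by a matrix with $k$ rows.

This is the model of He et al. (2025) without the order-dependent rows of $\boldsymbol P$. Their right output matrix, which acts on positions, is set to the identity.

**Definition 2.2 (Equivariant Rule).** A map $T:\mathbb R^{d\times N}\to\mathbb R^{k\times N}$ is an equivariant rule if $T(X\Pi)=T(X)\Pi$ for every permutation matrix $\Pi$. It is $\Lambda$-Lipschitz if
$$\max_{a,i}|T(X)_{ai}-T(X')_{ai}|\le\Lambda\|X-X'\|_{2,\infty}\quad\text{for all }X,X'.$$

Plain Transformers are equivariant rules. This remains true with un-normalized attention, layer normalization, or a softmax output.

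### 2.2 The Learning Problem

Let $k\ge2$, $d\ge1$ and $N=kn$, and let $z:[N]\to[k]$ take each value $n$ times. An instance is
$$X_i=\mu_{z_i}+\sigma\xi_i,\qquad \mu_1,\dots,\mu_k,\xi_1,\dots,\xi_N\ \text{ i.i.d. }\mathcal N(0,I_d).$$
We use the loss of He et al. (2025), and call its expectation the risk:
$$L(A,z)=\min_{\pi\in S_k}\frac1N\sum_{i=1}^N\|A_i-e_{\pi(z_i)}\|_1,\qquad \mathcal R(T)=\mathbb E\,L(T(X),z).$$
For an equivariant rule, the risk does not depend on the choice of $z$.

### 2.3 Labeling Conventions

**Definition 2.3 (Convention).** A convention $\lambda$ measurably assigns the labels $1,\dots,k$, one each, to any $k$ distinct points of $\mathbb R^d$, regardless of the order in which they are listed. Point $j$ is *$\delta$-fragile* in $\mu=(\mu_1,\dots,\mu_k)$ if $\lambda_j(\mu')\ne\lambda_j(\mu)$ for some $\mu'$ with $\|\mu'-\mu\|_{2,\infty}<\delta$.

## 3. Theoretical Results

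All our bounds are expressed through one function $\Phi$. Put
$$\rho=k^{-1/d},\qquad \eta=\min\{1,\delta\sqrt{d_*}/\rho\},\qquad \Phi(\delta)=\eta\cdot\min\{d_*,\log(e/\eta)\}.$$
The function $\Phi$ is nondecreasing and at most $1$, and $\Phi(t\delta)\le t\Phi(\delta)$ for $t\ge1$.

### 3.1 The Lower Bound

**Theorem 3.1.** *Let $0\le\sigma\le\rho$. Every $\Lambda$-Lipschitz equivariant rule satisfies*
$$\mathcal R(T)\ge c\,\Phi(1/\Lambda).$$

**Remark 1.** The bound holds even without noise, when the clusters can be read off exactly. A random seed shared by all tokens does not help, since the theorem applies to each value of the seed. For probability outputs, the bound also applies to the permutation-minimized cross-entropy, which is at least $L/2$.

**Remark 2.** Attention need not be globally Lipschitz. If $T$ is $\Lambda$-Lipschitz only on $\{\|X\|_{2,\infty}\le R\}$, project each sample onto the ball of radius $R$ and clip the output. The theorem then gives $\mathcal R(T)\ge c\Phi(1/\Lambda)-k\,\mathbb P(\|X\|_{2,\infty}>R)$.

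### 3.2 The Matching Upper Bound

**Theorem 3.2 (The Most Robust Convention).** *For $k$ independent standard Gaussian points in $\mathbb R^d$ and every $\delta>0$,*
$$\inf_\lambda\ \frac1k\,\mathbb E\,\#\{j:\ j\text{ is }\delta\text{-fragile}\}\asymp\Phi(\delta).$$

**Remark 3.** Sorting by one coordinate leaves a fragile fraction of order $\min\{1,k\delta\}$. For $d\ge\log k$ and small $\delta$, the optimum is of order $(\log k)^{3/2}\delta$.

**Theorem 3.3.** *For every $\Lambda>0$ and $\sigma\ge0$, there is a $\Lambda$-Lipschitz plain Transformer with three layers and one head such that*
$$\mathcal R(T)\le C\,\Phi(1/\Lambda)+2\beta,\qquad \beta=k^2\Big(C\sigma\sqrt{1+(\log N)/d}\Big)^d.$$

Suppose that $\sigma\le\rho$ and $4\beta<\varepsilon\le c$. By Theorems 3.1 and 3.3, the least Lipschitz constant that allows risk $\varepsilon$ has the following order.

| | $\varepsilon\ge e^{-d_*}$ | $\varepsilon\le e^{-d_*}$ |
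|---|---|---|
| $d\le\log k$ | $k^{1/d}\sqrt d\,\log(1/\varepsilon)/\varepsilon$ | $k^{1/d}d^{3/2}/\varepsilon$ |
| $d\ge\log k$ | $\sqrt{\log k}\,\log(1/\varepsilon)/\varepsilon$ | $(\log k)^{3/2}/\varepsilon$ |

**Remark 4.** To see the value of the context, let $d\ge C\log N$ and let $\sigma$ be a small constant. With probability $1-e^{-cd}$, the empirical cluster means $\hat\mu_a$ are at least $\sqrt d$ apart, and every sample is within $\sqrt d/4$ of its own mean. If a context lists these means in any order, then
$$T_{ai}=\operatorname{clip}\big(2-4\|X_i-\hat\mu_a\|/\sqrt d\big)$$
has zero loss on that event and is $(4/\sqrt d)$-Lipschitz in $X$. Without the context, this Lipschitz constant forces a constant risk, and risk $e^{-cd}$ requires $\Lambda\gtrsim e^{cd}$.

### 3.3 The Proof Ideas

#### 3.3.1 A Replacement Bound

Let $\zeta_1,\dots,\zeta_k$ be independent random items. Fix $g$ disjoint groups of $K$ indices, with identically distributed items in each group. A *partial labeling* is a measurable rule that gives each item either a label from a fixed finite set or the blank $\bot$, and uses no label twice. We require that permuting the items within a group permutes their labels accordingly.

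Let $w$ be the expected number of blank items plus unused labels. Replace $m$ items in every group by independent copies, and let $u(m)$ be the expected number of retained items whose label changes. Here $\bot$ counts as a label.

**Lemma 3.4.** *If $1\le m\le K$ and $gm\ge w$, then*
$$u(m)\ge\frac{gm}8\Big\lfloor\log_2\frac Km\Big\rfloor.$$

**Remark 5.** Take $g=1$ and store $K$ keys in $K+w$ cells, where $w\le K$. Since $u(m)\le m\,u(1)$, one replacement moves at least $\frac18\lfloor\log_2(K/\max\{w,1\})\rfloor$ other keys on average. The proof uses only exchangeability, so it also applies to random distinct keys from a universe of size at least $2K$.

#### 3.3.2 The Proof Sketches

**The Lower Bound.** Suppose that $d\ge\log k$. Thresholding a rule of risk $\varepsilon$ gives a partial labeling with $O(k\varepsilon)$ blanks. Its boundaries lie where the output is far from one-hot, so their size is $O(\Lambda\varepsilon)$ per cluster. By symmetry and the influence inequality, replacing $m$ clusters changes $O(m\Lambda\varepsilon/\sqrt{\log m})$ labels. We compare this with Lemma 3.4 at $m\asymp\max\{k\varepsilon,\sqrt k\}$. In low dimension, we run the argument simultaneously in all cubes of a grid with side of order $\rho$.

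**The Upper Bound.** We partition space into nested random cells. Each cell ranks its points by merging the rankings of its children, and the merging map depends only on how many points each child contains. A point that moves inside a cell therefore leaves all higher merging maps unchanged. Hashing keeps the cost of each merge logarithmic, even when all points are perturbed at once.

## 4. Discussions

**Limitations.** **(1)** We treat balanced clusters with Gaussian centroids, and the two bounds match when $\sigma\le\rho$ and $\beta\lesssim\Phi(1/\Lambda)$. **(2)** Theorem 3.3 controls the Lipschitz constant but not the width or the training dynamics, and we report no simulations. **(3)** The lower bounds concern the loss $L$ and the robustness of hard labels. They do not limit the accuracy of an argmax with arbitrarily small margins.

**Future Works.** It remains open to attain the bound with polynomial width, and to find the corresponding law when perturbations are measured in the Frobenius norm.

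## Impact Statement

This work is mathematical. It may inform how symmetry is broken in pre-trained clustering models.

## References

- Berger, A., Kuszmaul, W., Polak, A., Tidor, J., and Wein, N. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*, 2022.
- Bhaskaran, P. and Viering, T. Transformers can do Bayesian clustering. Preprint, 2025.
- Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
- Cordero-Erausquin, D. and Ledoux, M. Hypercontractive measures, Talagrand's inequality, and influences. *Geometric Aspects of Functional Analysis*, 2012.
- Dym, N., Lawrence, H., and Siegel, J. W. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- Hayes, B., Saitis, C., and Fazekas, G. The responsibility problem in neural networks with unordered targets. arXiv:2304.09499, 2023.
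- He, Y., Chen, H.-Y., Cao, Y., Fan, J., and Liu, H. Transformers versus the EM algorithm in multi-class clustering. arXiv:2502.06007, 2025.
- Keller, N., Mossel, E., and Sen, A. Geometric influences. *Annals of Probability*, 2012.
- Kuszmaul, W. Strongly history-independent storage allocation: new upper and lower bounds. *FOCS*, 2023.
- Naor, M. and Teague, V. Anti-persistence: history independent data structures. *STOC*, 2001.
- Park, C., Clarkson, K. L., Horesh, L., Ito, T., and Ram, P. Leaner Transformers can easily learn to cluster. arXiv:2610.09760, 2026.
- Pătraşcu, M. and Demaine, E. D. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 2006.
- Segol, N. and Lipman, Y. On universal equivariant set networks. *ICLR*, 2020.
- Zhang, Y., Hare, J., and Prügel-Bennett, A. FSPool: learning set representations with featurewise sort pooling. *ICLR*, 2020.
- Zhao, T., Wang, G., Tan, Y. S., and Zhang, Q. TabClustPFN: a prior-data fitted network for tabular data clustering. arXiv:2601.21656, 2026.

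## A. Theoretical Background

The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Hence, for $Z\sim\mathcal N(0,s^2I_p)$ with $s\ge1$ and any $x$,
$$\mathbb P(\|Z-x\|\le r)\le(\sqrt e\,r/\sqrt p)^p.\tag{1}$$

**Lemma A.1.** *Let $F$ be a Lipschitz, $[0,1]$-valued function of independent standard Gaussian vectors $\zeta_i$. Suppose that the vectors are divided into groups of size $m$, and that $F$ is symmetric within each group. If $\zeta'$ is an independent copy of $\zeta$, then*
$$\mathbb E|F(\zeta)-F(\zeta')|\le\frac{C}{\sqrt{\log 2m}}\sum_i\mathbb E\|\nabla_iF\|.$$

*Proof.* Put $I_i=\mathbb E\|\nabla_iF\|$ and $I=\sum_iI_i$. We first show that
$$\operatorname{Var}F\le CI/\sqrt{\log2m}.\tag{2}$$
This is trivial if $I>\sqrt m$. Otherwise, symmetry gives $I_i\le I/m\le m^{-1/2}$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup and let $0<t\le1$. The function $G_i=\|\nabla_iP_{t/2}F\|$ satisfies the standard bounds
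$$G_i\le t^{-1/2},\qquad \mathbb EG_i\le I_i,\qquad \|\nabla_iP_tF\|\le P_{t/2}G_i.$$
Apply hypercontractivity with $q=1+e^{-t}$. Since $2/q-1=\tanh(t/2)\ge t/3$, we get
$$\mathbb E\|\nabla_iP_tF\|^2\le(\mathbb EG_i^q)^{2/q}\le t^{-1/2}I_i(\sqrt t\,I_i)^{2/q-1}\le t^{-1/2}I_i\,m^{-t/6}.$$
The spectral gap gives $(1-e^{-2})\operatorname{Var}F\le2\int_0^1\mathbb E\|\nabla P_tF\|^2dt$. Summing over $i$ and integrating proves (2).

Now apply (2) to $\operatorname{clip}((F-s)/h)$ and integrate over $s\in[0,1]$. The integrated gradient terms sum to at most $I$. Letting $h\downarrow0$ and using Fatou's lemma, we obtain
$$\int_0^1\operatorname{Var}(\mathbb 1_{F>s})\,ds\le CI/\sqrt{\log2m}.$$
The left side equals $\frac12\mathbb E|F(\zeta)-F(\zeta')|$. ∎

**Lemma A.2.** *A standard normal variable conditioned on an interval of length $h$ is a $Ch$-Lipschitz image of a standard normal variable.*

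*Proof.* This is a standard property of log-concave laws. Let $J(p)$ and $J_0(p)$ be the conditioned and unconditioned densities at their respective $p$-quantiles. The monotone transport has derivative $J_0(p)/J(p)$.

The function $J$ is concave, because its derivative is minus the quantile. So $J(q)\le qJ(p)/p$ for $q\ge p$, and
$$h\ge\int_p^1\frac{dq}{J(q)}\ge\frac{p\log(1/p)}{J(p)}.$$
For $p\le1/2$, Mills' ratio gives $J_0(p)\le Cp\log(1/p)$, and thus $J_0(p)/J(p)\le Ch$. Reflection handles $p\ge1/2$. ∎

**Lemma A.3.** *Let $T_0$ be a $(\Lambda/2)$-Lipschitz equivariant rule whose columns have $\ell_1$ norm at most $1$. For each $\kappa>0$, some $\Lambda$-Lipschitz plain Transformer with three layers and one head has risk at most $\mathcal R(T_0)+\kappa$.*

*Proof.* Fix a large cube $\mathcal Q=[-R,R]^{d\times N}$. Convolution with a narrow isotropic Gaussian makes $T_0$ smooth, changes it uniformly little, and preserves equivariance and the Lipschitz bound. Approximate the result in $C^1(\mathcal Q)$ by a polynomial map, and average over permutations to make that map equivariant.

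Power sums generate the multisymmetric polynomials. Hence the $i$-th column of the polynomial map has the form
$$\chi\Big(X_i,\frac1N\sum_l\psi(X_l)\Big)$$
for polynomial maps $\chi$ and $\psi$.

Every polynomial is a sum of univariate polynomials in linear forms. Piecewise linear interpolation therefore gives one-hidden-layer ReLU networks $\tilde\chi,\tilde\psi$ whose errors have arbitrarily small sup norm and Lipschitz constant on any given ball. Since $\chi$ is smooth, the same holds for the error of the composite on $\mathcal Q$. We can thus make the composite $\Lambda$-Lipschitz and uniformly close to $T_0$ on $\mathcal Q$.

The first two attention maps have $V=0$. The first FC map truncates each coordinate to $[-R,R]$, and the second writes $\tilde\psi$ into unused rows. The third attention map has $Q=K=0$ and averages these rows. The third FC map computes $\tilde\chi$. The row of ones supplies the biases.

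Truncation is nonexpansive, so the Lipschitz bound holds globally. The loss is at most $3$ everywhere, and $\mathbb P(X\notin\mathcal Q)\to0$ as $R\to\infty$. ∎

## B. Omitted Proofs

### B.1 Proof of Lemma 3.4

Suppose that $2m\le K$. Let $S_0$ be the original collection, and obtain $S_2$ by replacing $2m$ items in each group. In each group, independently choose a uniform half of the departing items and a uniform half of the arriving items. Call the chosen items *early* and the other departing or arriving items *late*.

Obtain $S_1$ from $S_0$ by making only the early departures and arrivals. Both $(S_0,S_1)$ and $(S_1,S_2)$ are distributed as a replacement of $m$ items per group.

The *status* of an item at time $0$, $1$ or $2$ is its label, the blank, or "absent". Call an item *double* if its status changes in both steps. The expected number of status changes is $u(m)+2gm$ in each step, and $u(2m)+4gm$ between times $0$ and $2$. A double item is counted twice in the two steps and at most once between times $0$ and $2$. Hence
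$$u(2m)\le2u(m)-\mathbb E\,\#\{\text{double items}\}.\tag{3}$$

From each arriving item $v_0$, form a chain by letting $v_{i+1}$ be the item that held, at time $0$, the label that $v_i$ holds at time $2$. The successor map is injective, and no arriving item is a successor. So the chains are disjoint and have no repetitions.

A chain ends at a departing item, at an item that is blank at time $2$, or at a label that is unused at time $0$. Call it *complete* in the first case. The expected number of complete chains is at least $2gm-w\ge gm$.

*A complete chain from an early arrival to a late departure contains a double item.* Suppose that it does not. The item $v_0$ changes status in the first step. If a nonfinal item $v_i$ changes in the first step, then it does not change in the second, so it already holds its final label at time $1$. This label belonged to $v_{i+1}$ at time $0$, so $v_{i+1}$ also changes in the first step. By induction, the final item changes in the first step. It departs in the second step, so it is double, which is a contradiction.

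The chains depend only on $S_0$ and $S_2$, and so they are independent of the choice of early items. Each complete chain therefore runs from an early arrival to a late departure with probability $1/4$. By (3),
$$\frac{u(m)}m\ge\frac{u(2m)}{2m}+\frac g8.$$
Iterating $\lfloor\log_2(K/m)\rfloor$ times proves the lemma. ∎

### B.2 Proof of Theorem 3.1

Put $\varepsilon=\mathcal R(T)$ and $\delta=1/\Lambda$. Since $\Phi\le1$, we may assume that $\varepsilon\le2^{-14}$. Define
$$f_{aj}=\frac1n\sum_{i:z_i=j}T(X)_{ai},\qquad \ell=\min_\pi\frac1k\sum_{a,j}\big|f_{aj}-\mathbb 1_{a=\pi(j)}\big|.$$
Then $\ell\le L(T(X),z)$. Permuting the $k$ blocks of samples permutes the columns of $f$.

**Step 1. Forming groups.** If $\rho>1/336$, use a single group of $K=k$ clusters.

Otherwise, put $K=4^d$ and divide $\mathbb R^d$ into cubes of side $h=336\rho\le1$. Call a cube *central* if it meets the ball of radius $4\sqrt d$ about the origin. Central cubes lie in the ball of radius $5\sqrt d$, so there are at most $(21/h)^d=k/16^d$ of them.

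The expected number of centroids outside the central cubes is at most $k/16$. This number is therefore at most $k/4$ with probability at least $3/4$. So we can fix an assignment of centroids to cubes that has this property and conditional expectation $\mathbb E\ell\le2\varepsilon$. We condition on that assignment from now on. Split the centroids in each central cube into groups of size $K$. This leaves at most $Kk/16^d\le k/4$ of them ungrouped.

In both cases we have $g$ groups of size $K$, with
$$gK\ge k/2,\qquad \log K\ge d_*/2,\qquad \mathbb E\ell\le2\varepsilon.$$
Apply Lemma A.2 to each coordinate in the second case, and recall that $\sigma\le\rho$. In both cases, the samples of cluster $j$ are $C\rho$-Lipschitz functions of a standard Gaussian vector $\zeta_j$. The $\zeta_j$ are independent, and the same functions are used throughout a group. Consequently,
$$|f_{aj}(\zeta)-f_{aj}(\zeta')|\le C\rho\Lambda\max_i\|\zeta_i-\zeta'_i\|.\tag{4}$$

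**Step 2. Rounding.** Let $f^*_{aj}$ be the largest entry of $f$ in row $a$ or column $j$, excluding the entry $(a,j)$. Put
$$\varphi_{aj}=\operatorname{clip}\big(2(f_{aj}-f^*_{aj})\big).$$
Each row and each column of $\varphi$ has at most one positive entry.

At most $4k\ell$ entries of $f$ differ by $1/4$ or more from the optimal permutation matrix. Each such entry shares a row or column with at most two of the positions $(\pi(j),j)$. At all the other positions $(\pi(j),j)$, we have $\varphi=1$. So at least $k-8k\ell$ entries of $\varphi$ equal $1$, and at most $8k\ell$ lie strictly between $0$ and $1$.

By (4), $\sum_i\|\nabla_i\varphi_{aj}\|\le C\rho\Lambda$ almost everywhere. The gradient vanishes almost everywhere on $\{\varphi_{aj}\in\{0,1\}\}$. Therefore
$$\sum_i\sum_{a,j}\mathbb E\|\nabla_i\varphi_{aj}\|\le C\rho\Lambda k\varepsilon.\tag{5}$$

For $t\in(0,1)$, give cluster $j$ the label $a$ if $\varphi_{aj}>t$, and the blank if there is no such $a$. This is a partial labeling with $w\le16k\,\mathbb E\ell\le64gK\varepsilon$. Write $u_t$ for its replacement cost.

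**Step 3. Comparing two bounds.** Let $m=\max\{\lceil64K\varepsilon\rceil,\lfloor\sqrt K\rfloor\}$. Let $M$ contain $m$ indices from each group, and obtain $\zeta'$ by resampling them.

Fix the vectors outside $M$. For $j\notin M$, the function $\varphi_{aj}$ of the remaining vectors is symmetric within each group. Lemma A.1 gives
$$\int_0^1u_t(m)\,dt\le\sum_a\sum_{j\notin M}\mathbb E|\varphi_{aj}(\zeta)-\varphi_{aj}(\zeta')|\le\frac C{\sqrt{\log2m}}\sum_{i\in M}\sum_{a,j}\mathbb E\|\nabla_i\varphi_{aj}\|.$$
The inner sum on the right is the same for all $i$ in a group. By (5) and $k\le2gK$, the right side is at most $Cgm\rho\Lambda\varepsilon/\sqrt{\log2m}$. Lemma 3.4 bounds every $u_t(m)$ from below, so
$$\rho\Lambda\varepsilon\gtrsim\sqrt{\log2m}\,\lfloor\log_2(K/m)\rfloor.$$

We have $\lfloor\sqrt K\rfloor\le m\le\max\{128K\varepsilon,\lfloor\sqrt K\rfloor\}$. It follows that $2m\ge\sqrt K$, that $K/m\ge2$, and that $K/m\ge\min\{\sqrt K,\varepsilon^{-1/2}\}$. Thus
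$$\varepsilon\gtrsim\eta\min\{d_*,\log(1/\varepsilon)\}.$$
If $\varepsilon<\sqrt\eta$, then $\log(1/\varepsilon)\ge\frac13\log(e/\eta)$, and the theorem follows. Otherwise, it follows from $\Phi(\delta)\le\eta\log(e/\eta)\le2\sqrt\eta\le2\varepsilon$. ∎

### B.3 Proof of Theorem 3.2

For the lower bound, take $N=k$ and $\sigma=0$. Given a convention $\lambda$, set
$$T(\mu)_{aj}=\operatorname{clip}\big(\operatorname{dist}(\mu,\{\lambda_j\ne a\})/\delta\big),$$
with distances measured in $\|\cdot\|_{2,\infty}$. This rule is equivariant and $(1/\delta)$-Lipschitz, and its loss is at most the fragile fraction. Theorem 3.1 now applies.

For the upper bound, we first need a robust way to rank a set. Fix a countable ordered universe of *keys*. Give each key independent uniform weights for the ranks $1,2,\dots$. To rank a finite set $S$, process its keys in order, and let each take the available rank in $[|S|]$ for which its weight is least.

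Put $\Psi(u,s)=u\log(e+s/u)$, with $\Psi(0,s)=0$. This function is nondecreasing in both arguments, concave, and homogeneous of degree one. In particular, it is superadditive.

**Lemma B.1.** *Let $S^-\subseteq S^+$, with $|S^-|=s$ and $|S^+\setminus S^-|=u$. Call a key stable if it belongs to $S^-$ and has the same rank in every $S$ with $S^-\subseteq S\subseteq S^+$. The expected number of unstable keys in $S^+$ is at most $4\Psi(u,s)$.*

*Proof.* Assume that $u\ge1$, and run the procedure for all such $S$ at once. We maintain disjoint sets $F$ and $U$ so that, in every run, the set of available ranks contains $F$ and is contained in $F\cup U$. Initially $F=[s]$ and $U=[s+u]\setminus[s]$. Process each $v\in S^+$ as follows.

- Suppose that $v\in S^-$ and its preferred rank in $F\cup U$ lies in $F$. Then $v$ takes this rank in every run, so it is stable. Delete the rank from $F$.
- Suppose that $v\in S^-$ and its preferred rank lies in $U$. In each run, that rank was already unavailable or is now taken by $v$. Delete it from $U$. Move the rank that $v$ prefers within $F$, if there is one, to $U$.
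- Suppose that $v\notin S^-$. Move the rank that $v$ prefers within $F$, if there is one, to $U$.

Each case preserves the invariant. We always have $|U|\le2u$, and $|F|$ drops by one at each step until it reaches zero. The weights of $v$ are independent of the past, so the second case has conditional probability at most $2u/(2u+|F|)$. There are $u$ keys outside $S^-$ and $u$ steps with $F$ empty. The expected number of unstable keys is therefore at most
$$2u+\sum_{r=1}^s\frac{2u}{2u+r}\le2u+2u\log\Big(1+\frac s{2u}\Big)\le4\Psi(u,s).\qquad∎$$

We may assume that $\eta$ is below a small constant, since otherwise any convention suffices. Put $p=d_*$ and $\rho_*=k^{-1/p}$, so that $\rho_*\ge\rho/e$. All cells, balls and distances below refer to the first $p$ coordinates.

**Step 1. The cells.** Let $I=\lceil(\log k)/p\rceil$, and put $R_i=2^i\sqrt p\,\rho_*/6$ for $0\le i\le I$. For each $i$, independently take a unit-rate Poisson process of sites and times in $\mathbb R^p\times\mathbb R_+$. Partition $\mathbb R^p$ by assigning each point to the earliest site within distance $R_i$.

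The *level-$i$ cells* form the common refinement of partitions $i,\dots,I$, so they have diameter at most $2R_i$. The only cell at level $I+1$ is the whole space. The cells form a tree, whose leaves are the level-$0$ cells.

Let $B_j$ be the open ball of radius $\delta$ about $\mu_j$, and note that $\delta\le R_0/2$. In partition $i$, consider the sites within $R_i+\delta$ of $\mu_j$ in order of time. Each lies within $R_i-\delta$ with probability $((R_i-\delta)/(R_i+\delta))^p$, and the first that does takes all the rest of $B_j$. So $B_j$ meets at most $\exp(4p\delta/R_i)$ parts in expectation.

By independence of the partitions, $B_j$ meets at most $\exp(8p\delta/R_i)\le1+C\eta2^{-i}$ level-$i$ cells in expectation. Let $c_{ij}$ be the number of level-$i$ cells that it meets if this number is at least two, and zero otherwise. Then
$$\mathbb E[c_{ij}\mid\mu]\le C\eta2^{-i}.\tag{6}$$

**Step 2. The convention.** Let $n_A$ be the number of points in a cell $A$. In a leaf, rank the points lexicographically, using all $d$ coordinates. In any other cell $A$, apply the procedure above to the set of keys
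$$S_A=\{(A',r):A'\text{ is a child of }A,\ 1\le r\le n_{A'}\}.$$
A point with rank $r$ in $A'$ receives, in $A$, the rank of the key $(A',r)$. Its label is its rank at the root. The order and the weights of the keys are chosen independently of $\mu$.

**Step 3. The leaves.** No perturbation of size less than $\delta$ changes the leaf of point $j$, or its rank there, unless one of the following holds.

- We have $c_{0j}>0$. This has probability at most $C\eta$.
- Another point $j'$ within $3R_0$ of $\mu_j$ has $c_{0j'}>0$. By (1) and (6), this has probability at most $k\rho_*^p\cdot C\eta=C\eta$.
- Another point lies within $2R_0$ of $\mu_j$, and their first coordinates differ by at most $2\delta$. By (1) in the remaining $p-1$ coordinates, this has probability at most $2k\delta\rho_*^{p-1}\le C\eta$.

**Step 4. The merges.** Let $n^-_{A'}$ count the balls $B_j$ contained in $A'$, and let $n^+_{A'}$ count those that meet $A'$. Define $S_A^\pm$ by using these counts in place of $n_{A'}$, and put $u_A=|S_A^+\setminus S_A^-|$. Under every perturbation of size less than $\delta$, the key set of $A$ lies between $S_A^-$ and $S_A^+$.

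A point that avoids the events of Step 3, and whose key is stable at every ancestor, is not fragile. Distinct points in a cell have distinct keys. Since $|S_A^-|\le n_A$, Lemma B.1 gives
$$\mathbb E\,\#\{\text{fragile points}\}\le Ck\eta+4\sum_{i=0}^IE_i,\qquad E_i=\mathbb E\sum_{A\text{ at level }i+1}\Psi(u_A,n_A).$$

We bound $E_i$ in two ways. At level $i+1$ we have $\sum_Au_A=\sum_jc_{ij}$ and $\sum_An_A=k$. Superadditivity, Jensen's inequality and (6) give
$$E_i\le\Psi(Ck\eta2^{-i},k)\le Ck\eta\,2^{-i}(i+1)\log(e/\eta).$$

For the second bound, let $m_{ij}$ count the points within $5R_i$ of $\mu_j$ when $i<I$, and put $m_{Ij}=k$. If $B_j$ meets a cell $A$ at level $i+1$, then $n_A\le m_{ij}$. For $i<I$, (1) gives $\mathbb Em_{ij}\le1+2^{(i+1)p}$. Together with the choice of $I$, this shows that $\mathbb E\log(e+m_{ij})\le C(i+1)p$ for all $i$. Since $u_A$ is an integer, $\Psi(u_A,n_A)\le u_A\log(e+n_A)$. As $m_{ij}$ depends only on $\mu$, (6) yields
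$$E_i\le\sum_j\mathbb E\big[c_{ij}\log(e+m_{ij})\big]\le Ck\eta\,2^{-i}(i+1)p.$$

Summing the smaller of the two bounds over $i$ gives $Ck\Phi(\delta)$. Some fixed choice of partitions and weights does at least as well as the average. ∎

### B.4 Proof of Theorem 3.3

Put $\delta=12/\Lambda$. For a matrix $X$ and a balanced assignment $z$, let $\hat\mu_j$ be the cluster means and let $r=\max_i\|X_i-\hat\mu_{z_i}\|$. Call $(X,z)$ *tight* if the means are pairwise more than $6r$ apart.

**Step 1. The true assignment is usually tight.** For the true $z$, the means are i.i.d. $\mathcal N(0,(1+\sigma^2/n)I_d)$ and independent of $r$. Since $r\le2\sigma\max_i\|\xi_i\|$, Gaussian concentration gives $(\mathbb Er^d)^{1/d}\le C\sigma\sqrt{d+\log N}$. By (1) and a union bound,
$$\mathbb P\big((X,z)\text{ is not tight}\big)\le k^2\,\mathbb E\big(6\sqrt e\,r/\sqrt d\big)^d\le\beta.$$
By Theorem 3.2 and rescaling, there is a convention $\lambda$ under which the expected fraction of $\delta$-fragile means is at most $C\Phi(\delta)$.

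**Step 2. Different labels are far apart.** Let $\mathcal K_{ai}$ be the set of matrices $X$ that admit a tight assignment $z$ in which $\hat\mu_{z_i}$ has label $a$ and is not $\delta$-fragile. We claim that
$$\operatorname{dist}(\mathcal K_{ai},\mathcal K_{bi})\ge\delta/3\qquad\text{for }a\ne b.\tag{7}$$
Let $(X,z)$ and $(X',z')$ be tight, with radii $r\ge r'$, and put $s=\|X-X'\|_{2,\infty}$. If the two partitions agree, then corresponding means are within $s$ of each other.

Otherwise, some cluster of $z'$ meets two clusters of $z$. Then $6r<2r+2s+2r'$, and so $r'\le r<s$. The table of overlaps between the two partitions has constant row and column sums. By Birkhoff's theorem, its support contains a perfect matching that uses the positive entry $(z_i,z'_i)$. Matched clusters share a sample, so their means are within $r+s+r'\le3s$.

In both cases, the means can be matched within distance $3s$ so that the two clusters containing sample $i$ correspond. If $s<\delta/3$, then non-fragility forces these two clusters to have the same label. This proves (7).

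**Step 3. The rule.** Define
$$T_0(X)_{ai}=\operatorname{clip}\big(1-6\operatorname{dist}(X,\mathcal K_{ai})/\delta\big),$$
with value zero if $\mathcal K_{ai}$ is empty. This rule is equivariant and $(\Lambda/2)$-Lipschitz. By (7), each column has at most one nonzero entry.

On a tight instance, every sample in a non-fragile cluster receives exactly the one-hot vector of that cluster's label. Every other sample contributes at most $2/N$ to the loss. Hence $\mathcal R(T_0)\le C\Phi(12/\Lambda)+2\beta$. Since $\Phi(12/\Lambda)\le12\,\Phi(1/\Lambda)$, Lemma A.3 with $\kappa=\Phi(1/\Lambda)$ completes the proof. ∎
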